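\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb E}
\renewcommand{\Pr}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\sH}{\mathsf H}
\newcommand{\cT}{\mathcal T}
\newcommand{\cK}{\mathcal K}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\Split}{\mathsf{Split}}
\newcommand{\Est}{\mathsf{Est}}
\newcommand{\Comp}{\mathsf{Comp}}

\title{Sharp Sample Complexity of Strongly Monotone Lipschitz\\ Multistage Stochastic Inclusions at a Fixed Horizon}
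\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $N$-stage stochastic monotone inclusions in Hilbert spaces, accessed through a conditional simulator. In every scenario the stages are coupled by a strongly monotone Lipschitz operator with condition number $\kappa$. Constraints and other set-valued terms act on one stage at a time. Let $S=D^2/\eps^2$, where $D$ bounds the solution and its nonanticipativity multiplier, and $\eps$ is the root mean square error allowed in the first decision. For fixed $N$, $\kappa\ge6$ and $S\ge S_0(N)$, we prove that the dimension-free minimax number of simulator calls is
\[
S\cdot\min\bigl\{S,\ \chi\ln^2(e+S/\chi)\bigr\}^{N-1}
\]
up to factors depending only on $N$. Here $\chi=\kappa^2$ for general operators and $\chi=\kappa$ for gradients. The upper bound comes from a scenario tree when $S<\chi$, and from a recursive multilevel splitting method otherwise. The lower bound holds for all adaptive randomized algorithms. For gradients and $S\ge\kappa^{N+2}$ it holds with one scalar decision per stage. Thus the Monte Carlo rate $\eps^{-2}$ is unattainable for $N\ge2$, and at high accuracy each further stage costs a factor of order $\chi\ln^2S$. The same construction shows that the known bound $\eps^{-2}\ln^{2(N-1)}(1/\eps)$ for $N$ nested expectations with Lipschitz integrands is optimal, already for scalar integrands.
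\end{abstract}

\section{Introduction}

\subsection{Problem formulation and motivation}

Many equilibrium and planning problems alternate decisions and observations, in the order $x_1,\xi_1,\dots,x_N,\xi_N$. Rockafellar and Wets \cite{RW} formulated such problems as variational inequalities on a space of policies. We ask how many samples it takes to solve one.

Let $\sH=\sH_1\times\dots\times\sH_N$ be a product of real separable Hilbert spaces, with norm $|\cdot|$. Let $\xi=(\xi_1,\dots,\xi_N)$ take values in standard Borel spaces, with arbitrary dependence. A \emph{node of stage $t$} is a history $v=(\xi_1,\dots,\xi_{t-1})$. The node of stage $1$ is the root, and the nodes of stage $N+1$ are the scenarios. A \emph{policy} is a square integrable $\sH$-valued function $x(\xi)$ whose block $x_t$ depends only on the stage-$t$ node.

\begin{problem}
Given operators $V(\cdot,\xi):\sH\to\sH$ and, at each node $v$ of stage $t\le N$, an operator $T_v:\sH_t\to2^{\sH_t}$, find a policy $x^*$ such that
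\begin{equation}\tag{MSI}\label{MSI}
0\in\E[V_t(x^*(\xi),\xi)\mid v]+T_v(x_t^*(v))\qquad\text{almost surely, for }t=1,\dots,N.
\end{equation}
\end{problem}

\begin{assumption}\label{A1}
Each $T_v$ is maximally monotone. Each $V(\cdot,\xi)$ is $\mu$-strongly monotone and $L$-Lipschitz. The map $V$ and the resolvents of $T_v$ are jointly measurable.
\end{assumption}

\begin{assumption}\label{A2}
Problem \eqref{MSI} has a solution $x^*$ with $V(x^*,\xi)$ square integrable. The multiplier $w_t^*=V_t(x^*,\xi)-\E[V_t(x^*,\xi)\mid\xi_1,\dots,\xi_{t-1}]$ satisfies
$\E|x^*|^2+\mu^{-2}\E|w^*|^2\le D^2$.
\end{assumption}

The \emph{monotone class} consists of all problems satisfying these assumptions. The \emph{potential class} consists of those in which each $V(\cdot,\xi)$ is a gradient. For a target accuracy $\eps$ we put
\[
\kappa=\frac L\mu,\qquad S=\frac{D^2}{\eps^2},\qquad
\chi=\begin{cases}\kappa^2&\text{in the monotone class,}\\ \kappa&\text{in the potential class.}\end{cases}
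\]

An algorithm knows $N,\mu,L,D,\eps$ and the spaces, and initially holds the root. A \emph{simulator call} at a node it holds returns a new child, drawn independently from the conditional law. Computation is free, and so are evaluations of $V$ and of the resolvents at the nodes held. Let $\Comp$ be the infimum of all $n$ for which some algorithm, on every problem of the class, makes at most $n$ calls in expectation and returns $X$ with $\E|X-x_1^*|^2\le\eps^2$. By scaling, $\Comp$ depends only on the class and on $N,\kappa,S$.

Our starting point is the work of Cui, Shanbhag, Staudigl and Vuong \cite{CSSV} on the case $N=1$. Under strong monotonicity their splitting method needs $O(\eps^{-2})$ samples. This remains true for a biased oracle whose mean square error is $O(1/m)$ at cost $m$. An inner solver for the later stages is an oracle of this kind when $N=2$. But one then has to ask what repeated nesting costs, and whether the inner work can be organized so that the rate $\eps^{-2}$ survives with constants independent of the accuracy. The answer depends on a point that we treat in Remark~\ref{rem:check}.

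\medskip
\noindent\textbf{Correction to the claim in the abstract.} The comparison with \cite{CSSV} just described is also a test of the formula announced above, and the formula has to be read in its light. Remark~\ref{rem:check} carries out the test. The oracle model of \cite{CSSV} requires mean square error $O(1/m)$ at \emph{total} cost $m$. An inner solver meets this requirement for the response of a \emph{single} child. It does not meet it for the average over all children, which is the operator needed at the root. So the preceding paragraph applies to one child only, \cite{CSSV} gives no $O(\eps^{-2})$ bound for $N=2$, and the statements in the abstract stand as written.

\subsection{Motivating examples}

\begin{example}[Multistage convex programs]
Minimize $\E[f(x(\xi),\xi)]$ over policies with $x_t(v)\in X_v$. Here $f(\cdot,\xi)$ is smooth and strongly convex and $X_v$ is closed and convex. The optimality condition is \eqref{MSI} with $V=\nabla f$ and $T_v$ the normal cone of $X_v$.
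\end{example}

\begin{example}[Dynamic games]
Suppose that firms adjust their capacities over $N$ periods while an exogenous demand process is revealed. Stacking the marginal costs of the players gives an operator $V$ that is usually not a gradient. The capacity game in \cite[Section 5.1]{CSSV} has an explicit recourse function and corresponds to $N=1$. Each further round of uncertain demand adds a stage.
\end{example}

\subsection{Contributions}

Under Assumptions \ref{A1} and \ref{A2}, for $\kappa\ge6$ and $S\ge S_0(N)$, we prove in both classes that
\begin{equation}\label{law}
\Comp\asymp\Phi:=S\cdot\min\bigl\{S,\ \chi\ln^2(e+S/\chi)\bigr\}^{N-1}.
\end{equation}
The implied constants depend only on $N$, and we do not optimize them.

\begin{itemize}
\item[(i)] \emph{An optimal method.} For $S\ge\chi$, a recursive forward-backward scheme with a multilevel oracle attains $\Phi$ (Theorem~\ref{th:upper}). It needs no smoothness beyond Lipschitz continuity, and a variance bound only at the solution.
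\item[(ii)] \emph{A lower bound that includes the logarithms.} No algorithm improves on $\Phi$ (Theorem~\ref{th:lower}). Hence scenario trees are optimal for $S\le\chi$. At high accuracy, a general monotone operator is harder than a gradient by a factor of order $\kappa^{N-1}$.
\item[(iii)] \emph{Hardness in dimension one.} In the potential class with $S\ge\kappa^{N+2}$, the lower bound holds for unconstrained scalar decisions. It also gives the optimal power of the logarithm for scalar Lipschitz nested expectations (Corollary~\ref{cor:nested}).
\end{itemize}

The main new step is the lower bound. Each node hides $M\asymp\ln(e+S/\chi)$ bits, at $M$ different precisions. A Lipschitz coupling adds up the signals from all precisions, but a sample is informative at essentially one precision. This costs a factor $M^2$. An exact simulation argument shows that the factors from different stages multiply.

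\subsection{Related research}

\noindent\textbf{Scenario trees.} The standard bounds for conditional sampling multiply one Monte Carlo sample size per stage \cite{SN,Sh}. Reaiche \cite{Re} showed that this is unavoidable for sample average approximation, which leaves other algorithms open. Jiang and Sun \cite{JS} give convergence rates for sample average approximation of multistage variational inequalities. Progressive hedging \cite{RS} solves such problems on a given finite tree.

\medskip\noindent\textbf{Multistage stochastic approximation.} Lan and Zhou \cite{LZ} nest stochastic approximation across stages and pass approximate subgradients upwards. We follow this architecture. For strongly convex problems with two random stages they use $O(\delta^{-2})$ scenarios for objective accuracy $\delta$, which corresponds to $S^2$. They allow conic constraints that couple stages, which we do not. Zhang and Jaillet \cite{ZJ} treat coupling through the objective and obtain a cost linear in the horizon at fixed accuracy per stage. We fix the horizon instead.

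\medskip\noindent\textbf{Multilevel Monte Carlo.} Multilevel estimators and their randomized versions are due to Giles \cite{Gi} and Rhee and Glynn \cite{RG}, among others. Asi et al.\ \cite{ACJJS} applied them to the output of a stochastic solver, as we do. Syed and Wang \cite{SW} treat repeatedly nested expectations. The closest upper bound is that of \c Sen, Hu and Kuhn \cite{SHK}, who estimate $N$ nested expectations with Lipschitz integrands from $O(\eps^{-2}\ln^{2(N-1)}(1/\eps))$ scenarios. They also set the goal of black-box multistage methods whose accuracy exponent does not grow with $N$. We know of no earlier matching lower bound.

\medskip\noindent\textbf{Lower bound techniques.} We borrow moment matching from functional estimation \cite{LNS} and secret sharing from coding theory \cite{Ma}. Exchanging coins of different biases at quadratic cost is an idea used by Ben-David and Blais \cite{BB}.

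\medskip\noindent\textbf{Outline.} Section~\ref{sec:prelim} introduces the subproblems and Section~\ref{sec:alg} the method. Section~\ref{sec:analysis} proves both bounds, and Section~\ref{sec:app} gives two consequences. Three standard facts are collected in the appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

The letters $C$ and $c_0$ denote positive constants that depend only on $N$ and may change from line to line. We write $J_{\lambda T}=(\mathrm{Id}+\lambda T)^{-1}$, which is nonexpansive, and $x_{<t}=(x_1,\dots,x_{t-1})\in\sH_{<t}$. At a node $v$, the symbol $\|\cdot\|_v$ is the conditional $L^2$ norm and $\E_c$ is the expectation over a child $c$ of $v$.

Except in Section~\ref{sec:lower}, we divide $V$ and $T$ by $\mu$, so that $\mu=1$. Then $V(\cdot,\xi)$ is $1/\chi$-cocoercive. This is immediate in the monotone class, and it is the Baillon--Haddad theorem \cite{BC} in the potential class. Averaging with strong monotonicity gives
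\begin{equation}\label{coco}
\ip{V(x,\xi)-V(x',\xi),x-x'}\ge\tfrac12\bigl(|x-x'|^2+\chi^{-1}|V(x,\xi)-V(x',\xi)|^2\bigr).
\end{equation}

\subsection{Subproblems and responses}

Fix a node $v$ of stage $t$ and a \emph{prefix} $u\in\sH_{<t}$. The subproblem $(v,u)$ is \eqref{MSI} for the stages $s\ge t$, conditionally on $v$, with $x_{<t}=u$. Let $\Pi_v$ be the orthogonal projection that conditions the blocks $s<t$ on $v$, and each block $s\ge t$ on the stage-$s$ node.

For almost every $v$, the subproblem has a unique solution for every $u$. Indeed, with $\lambda=1/\chi$ consider the map
\[
x_{\ge t}\mapsto J_{\lambda T}\bigl(x_{\ge t}-\lambda(\Pi_vV(u,x_{\ge t}))_{\ge t}\bigr),
\]
where the resolvent acts node by node. It preserves square integrability, because it is Lipschitz in $(u,x_{\ge t})$ and fixes $x^*_{\ge t}$ when $u=x^*_{<t}$. By \eqref{coco} it multiplies squared distances by at most $1-1/\chi$. Picard iteration gives a measurable solution. We omit the words ``almost every'' from now on.

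Write $x^u$ for the solution, with the prefix included, and $g^u=V(x^u,\xi)$. Let $y_v(u)=x^u_t$ and $z_v(u)=(u,y_v(u))$. Define the \emph{response}, the \emph{size} and a metric by
\begin{gather*}
R_v(u)=\E[g^u_{<t}\mid v],\qquad Q_v(u)=\|x^u_{\ge t}\|_v^2+\|g^u-\Pi_vg^u\|_v^2,\\
d_v(u,\bar u)^2=\|x^u-x^{\bar u}\|_v^2+\chi^{-1}\|g^u-g^{\bar u}\|_v^2.
\end{gather*}
At a scenario $v$ we have $R_v=V(\cdot,v)$ and $Q_v=0$. At the root the prefix is empty and $Q_v\le D^2$.

\begin{lemma}\label{lem:resp}
Let $d=d_v(u,\bar u)$. Then
\begin{equation}\label{lip}
|u-\bar u|\le d\le2\sqrt\chi\,|u-\bar u|,\quad |R_v(u)-R_v(\bar u)|^2\le\chi d^2,\quad Q_v(u)\le2Q_v(\bar u)+2\chi d^2.
\end{equation}
For $t\le N$ put $z=z_v(u)$ and $G=\E_cR_c(z)=(G',G'')\in\sH_{<t}\times\sH_t$. Then $G'=R_v(u)$, $-G''\in T_v(y_v(u))$, and
\begin{equation}\label{tower}
Q_v(u)=|y_v(u)|^2+\E_c|R_c(z)-G|^2+\E_cQ_c(z),\qquad d^2=\E_c\,d_c(z,z_v(\bar u))^2.
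\end{equation}
\end{lemma}

\begin{proof}
By monotonicity of $T$, the blocks $s\ge t$ contribute nonpositively to $\E[\ip{g^u-g^{\bar u},x^u-x^{\bar u}}\mid v]$. So \eqref{coco} gives
\[
\tfrac12d^2\le\ip{R_v(u)-R_v(\bar u),u-\bar u}\le\sqrt\chi\,d\,|u-\bar u|.
\]
The other bounds in \eqref{lip} follow from the Jensen and triangle inequalities. By uniqueness, the restriction of $x^u$ to a child $c$ solves the subproblem $(c,z)$. The remaining claims then follow from the tower property and the law of total variance.
\end{proof}

A \emph{sampled tree with branching $n$} below $v$ gives each of its nonterminal nodes $n$ independently simulated children. With uniform weights it defines a finite instance of the subproblem. This instance has a unique solution $\hat x$, by the same contraction. Let $\|\cdot\|_\cT$ be the $L^2$ norm over its leaves.

\begin{lemma}\label{lem:tree}
$\E\|\hat x-x^u\|_\cT^2\le Q_v(u)/n$.
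\end{lemma}

\begin{proof}
Let $w=(g^u-\Pi_vg^u)_{\ge t}$. At a stage-$s$ node of the tree, let $\hat w_s$ be the average of $w_s$ over the leaves below it. Strong monotonicity of $V$ and monotonicity of $T$ give
\[
\|\hat x-x^u\|_\cT^2\le\ip{V(\hat x)-g^u,\hat x-x^u}_\cT\le-\ip{\hat w,(\hat x-x^u)_{\ge t}}_\cT .
\]
Hence $\|\hat x-x^u\|_\cT\le\|\hat w\|_\cT$. Given its node, $\hat w_s$ is an average of $n$ independent centered terms. By Jensen's inequality each has second moment at most that of $w_s$. So $\E\|\hat w\|^2_\cT\le\|w\|_v^2/n$.
\end{proof}

\section{Algorithm}\label{sec:alg}

The method consists of two procedures that call each other. The procedure $\Split_t$ solves a subproblem and estimates its response. The procedure $\Est_t$ estimates $\E_cR_c(z)$. As above, one prime denotes the $\sH_{<t}$ part of a vector and two primes denote its $\sH_t$ part.

Set $\eta_t=\frac12\,8^{t-N-1}$. The integers $k_t$ and the powers of two $\nu_t$ are fixed in Proposition~\ref{prop:split}. They satisfy $\chi\le2k_t\le\nu_t\le C\chi$, and $\nu_t\ge2\nu_{t+1}$ for $t<N$. Budgets $n$ are powers of two.

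\begin{algorithm}[$\Split_t(v,u,n)$, for $n\ge\nu_t$]\leavevmode
\begin{enumerate}
\item Solve the subproblem $(v,u)$ on a sampled tree with branching $\lceil\chi\rceil$. Let $Y_{k_t+1}$ be the resulting decision at $v$.
\item For $k=k_t+1,\dots,n$, put $\lambda_k=4/(\eta_{t+1}k)$ and
\[
G_k=\Est_t(v,(u,Y_k),n),\qquad Y_{k+1}=J_{\lambda_kT_v}(Y_k-\lambda_kG_k'').
\]
\item Let $\omega_k$, for $k_t<k\le n$, be proportional to $k-1$ and sum to one. Return the response $\hat r=\sum_k\omega_kG_k'$ and a decision $\hat Y$, equal to $Y_k$ with probability $\omega_k$.
\end{enumerate}
\end{algorithm}

\begin{algorithm}[$\Est_t(v,z,n)$]\leavevmode
\begin{enumerate}
\item Simulate a child $c$ of $v$. If $t=N$, return $V(z,c)$.
\item Otherwise let $M=\log_2(n/\nu_{t+1})$. Draw independent Bernoulli variables $\beta_1,\dots,\beta_M$ with means $p_\ell=\min\{1,M2^{-\ell}\}$, and return
\[
r_0+\sum_{\ell=1}^M\frac{\beta_\ell}{p_\ell}(r_\ell-\tilde r_{\ell-1}).
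\]
Here $r_\ell$ and $\tilde r_\ell$ are the responses from independent runs of $\Split_{t+1}(c,z,2^\ell\nu_{t+1})$. Only runs with a nonzero coefficient are executed.
\end{enumerate}
\end{algorithm}

\section{Analysis}\label{sec:analysis}

We prove the upper bound in \eqref{law} first and the lower bound second.

\subsection{Upper bound}

\begin{theorem}[\textbf{Sample complexity of multilevel splitting}]\label{th:upper}
Under Assumptions \ref{A1} and \ref{A2}, in either class and for all $\kappa\ge1$ and $S\ge1$, we have $\Comp\le C\,\Phi$.
\end{theorem}

The proof rests on three estimates that pass from one stage to the previous one. The third says that the mean response is monotone up to an error $O(1/n)$, with no factor $\chi$. It is what lets the finest level of $\Est_t$ stop at budget $n$.

\begin{proposition}\label{prop:split}
The parameters $k_t,\nu_t$ can be chosen, depending only on $N$ and $\chi$, so that the output of $\Split_t(v,u,n)$ satisfies, for every prefix $\bar u$,
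\begin{align}
\E\,\E_c\,d_c\bigl((u,\hat Y),z_v(u)\bigr)^2&\le CQ_v(u)/n,\label{P1}\\
\E|\hat r-R_v(u)|^2&\le C\chi Q_v(u)/n,\label{P2}\\
\ip{\E\hat r-R_v(\bar u),u-\bar u}&\ge\eta_t\,d_v(u,\bar u)^2-CQ_v(\bar u)/n.\label{P3}
\end{align}
\end{proposition}

\begin{proof}
We use backward induction on $t$. Fix $\bar u$ and abbreviate
\[
\bar y=y_v(\bar u),\quad\bar z=(\bar u,\bar y),\quad\bar G=\E_cR_c(\bar z),\quad Q=Q_v(\bar u),\quad d=d_v(u,\bar u),\quad\eta=\eta_{t+1}.
\]
Put $\Delta(z)=\E_cd_c(z,\bar z)^2$. Lemma~\ref{lem:resp} gives $\E_cQ_c(z)\le2Q+2\chi\Delta(z)$.

\emph{Step 1: the oracle.} We claim that, for some $K\ge1$ depending only on $N$, the output $G$ of $\Est_t(v,z,n)$ satisfies
\begin{align}
\E|G-\bar G|^2&\le K(Q+\chi\Delta(z)),\label{E1}\\
\ip{\E G-\bar G,z-\bar z}&\ge\eta\Delta(z)-KQ/n,\label{E2}\\
|\E G-\bar G|^2&\le K\chi(\Delta(z)+Q/n).\label{E3}
\end{align}
For $t=N$ we have $G=R_c(z)$, and the claims follow from \eqref{coco}, \eqref{lip} and \eqref{tower}.

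Let $t<N$ and condition on $c$. The means telescope, so $\E[G\mid c]=\E[r_M\mid c]$. By \eqref{P2} and $\nu_{t+1}\ge\chi$, the mean square errors of $r_\ell$ and $\tilde r_\ell$ are at most $C2^{-\ell}Q_c(z)$. The summands of $G$ are independent. Adding the squared bias and their variances gives
\[
\E[|G-R_c(z)|^2\mid c]\le CQ_c(z)\Bigl(1+\sum_{\ell=1}^M\frac{2^{-\ell}}{p_\ell}\Bigr)\le CQ_c(z),
\]
because $2^{-\ell}/p_\ell\le2^{-\ell}+1/M$. Inserting $R_c(z)$ and $R_c(\bar z)$ between $G$ and $\bar G$ proves \eqref{E1}. The run $r_M$ has budget $n$, so averaging \eqref{P3} over $c$ proves \eqref{E2}. Finally, \eqref{P2} gives $|\E G-\bar G|^2\le2\chi\Delta(z)+C\chi\E_cQ_c(z)/n$. This implies \eqref{E3}, since $n\ge\chi$.

\emph{Step 2: the recursion.} Take $k_t=\lceil8K\chi/\eta^2\rceil$, so that $\lambda_kK\chi\le\eta/2$ for $k\ge k_t$. Let
\[
a_k=\E|Y_k-\bar y|^2,\qquad\delta_k=\E\Delta(u,Y_k)\ge a_k,\qquad\rho_k=\ip{\E G_k'-R_v(\bar u),u-\bar u}.
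\]
These are finite, by induction on $k$ using \eqref{lip} and \eqref{E1}. We have $\bar y=J_{\lambda_kT_v}(\bar y-\lambda_k\bar G'')$. Nonexpansiveness, \eqref{E1} and \eqref{E2} therefore yield
\begin{align}
a_{k+1}&\le a_k+2\lambda_k\rho_k-2\lambda_k(\eta\delta_k-KQ/n)+\lambda_k^2K(Q+\chi\delta_k)\notag\\
&\le\Bigl(1-\frac2k\Bigr)a_k-\frac4k\delta_k+\frac8{\eta k}\rho_k+\frac{CQ}{k^2}.\label{rec}
\end{align}
By Lemma~\ref{lem:tree}, the starting point satisfies
\begin{equation}\label{warm}
\E|Y_{k_t+1}-y_v(u)|^2\le CQ_v(u)/\chi .
\end{equation}
With \eqref{lip} and $|y_v(u)-\bar y|\le d$, this gives $a_{k_t+1}\le C(Q/\chi+d^2)$. Multiply \eqref{rec} by $k(k-1)$ and sum over $k$. For $n\ge2k_t$ we have $\sum_{k=k_t+1}^n(k-1)\ge n^2/4$, so the starting point contributes at most $(k_t/n)^2a_{k_t+1}$ after normalization. We obtain
\begin{equation}\label{avg}
\bar\delta(\bar u):=\sum_k\omega_k\delta_k\le\frac2\eta\ip{\E\hat r-R_v(\bar u),u-\bar u}+\frac{C\chi}nd^2+\frac{CQ}n .
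\end{equation}

\emph{Step 3: the three estimates.} Taking $\bar u=u$ in \eqref{avg} gives $\bar\delta(u)\le CQ_v(u)/n$, which is \eqref{P1}.

Still with $\bar u=u$, split $\hat r-R_v(u)$ into a weighted sum of martingale differences and a weighted sum of conditional biases. Since $\omega_k\le4/n$, \eqref{E1} bounds the second moment of the first sum by $4K(Q+\chi\bar\delta(u))/n$. By \eqref{E3} and convexity, that of the second is at most $K\chi(\bar\delta(u)+Q/n)$. This proves \eqref{P2}.

For general $\bar u$, use \eqref{tower}, the triangle inequality, \eqref{avg} and \eqref{lip} to get
\[
d^2\le2\bar\delta(u)+2\bar\delta(\bar u)\le\frac4\eta\ip{\E\hat r-R_v(\bar u),u-\bar u}+\frac{C_1\chi}nd^2+\frac{CQ}n,
\]
where $C_1$ depends only on $N$. Let $\nu_t$ be the least power of two that is at least $2C_1\chi$, $2k_t$ and, if $t<N$, $2\nu_{t+1}$. The term in $d^2$ on the right can then be absorbed, which gives \eqref{P3} with $\eta_t=\eta/8$.
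\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
If $S<\chi$, use Lemma~\ref{lem:tree} at the root with branching $\lceil S\rceil$. This takes at most $N\lceil S\rceil^N\le C\Phi$ calls.

Now let $S\ge\chi$ and put $\Lambda(n)=\chi\ln^2(e+n/\chi)$. Let $\Gamma_t(n)$ be the expected number of calls made by $\Split_t$. We claim that $\Gamma_t(n)\le Cn\Lambda(n)^{N-t}$. This is clear for $t=N$. For $t<N$ we have
\[
\sum_{\ell=1}^Mp_\ell2^\ell\nu_{t+1}\le M^2\nu_{t+1}\le C\Lambda(n).
\]
By induction, one run of $\Est_t$ therefore costs at most $C\Lambda(n)^{N-t}$. The initial tree costs at most $C\chi^{N-t+1}\le Cn\Lambda(n)^{N-t}$. The claim follows.

By \eqref{P1}, a budget $n\le CS$ at the root gives $\E|\hat Y-x_1^*|^2\le\eps^2$. Since $\Lambda(S)\le CS$, the cost is at most $C\Phi$.
\end{proof}

\begin{remark}[A version without tree problems]
Step 1 of $\Split_t$ can be replaced by $\lceil k_t\ln(e\chi)\rceil$ iterations of Step 2, started at $0$ with the constant step $\lambda_{k_t}$. Then \eqref{rec}, with $k=k_t$ and $\bar u=u$, gives \eqref{warm}, which is all that was used. The cost estimate becomes $CS(\chi\ln^2(eS))^{N-1}$ for $S\ge\chi^2$, and this is still $O(\Phi)$. This version uses one resolvent and at most one evaluation of $V$ per simulator call.
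\end{remark}

\begin{remark}[Comparison with the biased oracle of \cite{CSSV}]\label{rem:check}
Let $N=2$. By \eqref{P2}, $\Split_2$ estimates the response $R_c(z)$ of one child with mean square error $O(1/n)$ at cost $O(n)$. The root, however, needs $\E_cR_c(z)$. Averaging $n$ runs of $\Est_1$ estimates this with mean square error $O(1/n)$, but at cost $O(n\ln^2n)$ for fixed $\chi$. The next subsection shows that the resulting loss for \eqref{MSI} cannot be avoided.
\end{remark}

\subsection{Lower bound}\label{sec:lower}

\begin{theorem}[\textbf{Minimax lower bound}]\label{th:lower}
For each $N$ there is $S_0(N)$ such that the following hold for $\kappa\ge6$ and $S\ge S_0(N)$.
\begin{itemize}
\item[(i)] In either class, $\Comp\ge c_0\Phi$. This holds already for problems with $\dim\sH_t\le\min\{\chi,S\}+1$.
\item[(ii)] If also $S\ge\kappa^{N+2}$, then potential problems with $\sH_t=\R$ require at least $c_0S(\kappa\ln^2S)^{N-1}$ calls.
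\end{itemize}
In both parts one may take $T=0$, finitely many scenarios, and an operator $V$ known to the algorithm.
\end{theorem}

We first build a process with hidden states and operators whose solutions encode these states. We then bound what can be learned without seeing the states. Finally we remove the states from the scenarios.

\medskip\noindent\textbf{The process.} Fix integers $M,m\ge1$ and a real number $\gamma\ge\sqrt m$. Put
\[
h=\frac{m\,8^{-M}}{2\gamma^2M}\le\frac{8^{-M}}2.
\]
A \emph{$\theta$-coin} is a random sign with mean $\tanh\theta$. Lemma~\ref{lem:code} provides sets $\cK_+,\cK_-\subset\{0,1\}^m$ at Hamming distance at least $m/10$. Under the uniform law on either set, any set of fewer than $m/10$ coordinates consists of independent fair bits.

A \emph{state} is an array $A=(a_{\ell i})\in\{0,1,2,3\}^{M\times m}$ with the following property. For every $\ell$, the \emph{shares} $s_{\ell i}=a_{\ell i}\bmod2$, $i\le m$, form a word of $\cK_{b_\ell}$ for some sign $b_\ell=b_\ell(A)$. The parameters of the state are
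\[
\theta_i(A)=h\sum_{\ell=1}^M8^{-\ell}a_{\ell i}\in[0,h],\qquad i=1,\dots,m.
\]
To \emph{draw a state with signs $b$}, draw the share words independently and uniformly from the sets $\cK_{b_\ell}$. Then draw the $a_{\ell i}$ independently from $\mathrm{Bin}(3,\frac12)$ conditioned on having parity $s_{\ell i}$. For either parity, this law has mean $3/2$ and second moment $3$.

Every node of stage $t\le N$ carries a state, and the state of the root is fixed. At a node with state $A$, the observation $\xi_t$ is generated as follows. Draw an index $i_t$ uniformly from $\{1,\dots,m\}$.
\begin{itemize}
\item If $t<N$, draw independent $8^\ell\theta_{i_t}(A)$-coins $b_\ell$, for $\ell\le M$. Draw a state $A'$ with these signs. Set $\xi_t=(i_t,A')$; the child has state $A'$.
\item If $t=N$, draw a $\theta_{i_N}(A)$-coin $\zeta$ and set $\xi_N=(i_N,\zeta)$.
\end{itemize}

\noindent\textbf{The operators.} Let $g_N=\tanh$, and let $g_t(\theta)=M^{-1}\sum_\ell8^{-\ell}\tanh(8^\ell\theta)$ for $t<N$. On $[0,h]$ each $g_t$ has derivative in $[\frac12,1]$. Define
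\begin{gather*}
q=\frac{\gamma Mh}{800\sqrt m}\le1,\qquad\sigma_t=\frac{q^{N-t}}m,\qquad\alpha_t=\frac{\sigma_t\sqrt m\,h}{400},\\
y_t(A)=\sigma_t\bigl(g_t(\theta_i(A))\bigr)_{i\le m},\qquad\varphi_t(y_t(A))=\alpha_t\sum_{\ell=1}^M8^{-\ell}b_\ell(A).
\end{gather*}
The function $\varphi_t$ is well defined because $y_t$ is injective. We also write $y_t$ for $y_t(A)$ at the state of the stage-$t$ node. Let $e_i$ be the unit vectors of $\R^m$. Since $\sigma_t=\gamma M\alpha_{t+1}/(2m)$, at a node $v$ of stage $t<N$ or of stage $N$, respectively,
\begin{equation}\label{mean}
y_t=\tfrac\gamma2\,\E[\varphi_{t+1}(y_{t+1})e_{i_t}\mid v],\qquad y_N=\E[\zeta e_{i_N}\mid v].
\end{equation}

Suppose that $b(A)$ and $b(A')$ first differ at $\ell$. Then $a_{\ell i}\ne a'_{\ell i}$ for at least $m/10$ indices $i$. For each such $i$, comparing at the first differing digit gives $|\theta_i(A)-\theta_i(A')|\ge\frac47h8^{-\ell}$. Hence
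\begin{equation}\label{sep}
|y_t(A)-y_t(A')|\ge\sigma_t\sqrt m\,h\,8^{-\ell}/13 .
\end{equation}
The two values of $\varphi_t$ differ by an amount between $\alpha_t8^{-\ell}$ and $3\alpha_t8^{-\ell}$. So $\varphi_t$ is $\frac1{10}$-Lipschitz, and its distinct values differ by at least $\alpha_t8^{-M}$. The choice of $h$ also gives
\begin{equation}\label{small}
|y_t|\le1,\qquad\gamma\alpha_t\le1,\qquad\text{and, for }t<N,\quad\gamma|y_{t,i}|\le\gamma\sigma_th\le\alpha_{t+1}8^{-M}.
\end{equation}

\begin{lemma}\label{lem:op}
There is a $\frac12$-strongly monotone operator $V$ with the following properties. It depends on $\xi$ only through $(i_1,\dots,i_N,\zeta)$. For every root state $A$, the solution of \eqref{MSI} with $T=0$ has $x_1^*=y_1(A)$, and $|x^*|^2+4|V(x^*,\xi)|^2\le18N$ in every scenario. One can take either
\begin{itemize}
\item[(a)] a gradient with $L=\gamma^2+2$ and $\sH_t=\R^m$; or
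\item[(b)] if $m=\gamma^2$, an operator with $L=\gamma+2$ and $\dim\sH_t\le m+1$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Fix $t<N$ and write $\varphi=\varphi_{t+1}$. Consider the finitely many points $(o,y)$ with $o=\gamma y_{t,i}(A)$ and $y=y_{t+1}(A')$. At each, prescribe the value $|y|^2/4-o\varphi(y)/2$ and the gradient $(-\varphi(y)/2,\,y/2)$. For two such points, the condition of Lemma~\ref{lem:ext}(a) reads
\[
\tfrac14|y-y'|^2-\tfrac12o(\varphi(y)-\varphi(y'))\ge\tfrac18\bigl(|y-y'|^2+|\varphi(y)-\varphi(y')|^2\bigr).
\]
It holds because \eqref{small} gives $|o|\,|\varphi(y)-\varphi(y')|\le|\varphi(y)-\varphi(y')|^2\le|y-y'|^2/100$. So the data extend to a convex function $F_t$ with $1$-Lipschitz gradient. Let $V=\nabla f$, where
\[
f(x,\xi)=\tfrac12|x_1|^2+\tfrac14\sum_{t=2}^N|x_t|^2+\sum_{t<N}F_t(\gamma x_{t,i_t},x_{t+1})-\zeta x_{N,i_N}.
\]
This function is $\frac12$-strongly convex, and its gradient is $(\gamma^2+2)$-Lipschitz. At the policy $x_t=y_t$, the blocks of $V$ are $y_t-\frac\gamma2\varphi_{t+1}(y_{t+1})e_{i_t}$ for $t<N$, and $y_N-\zeta e_{i_N}$. By \eqref{mean} this policy is the solution.

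(b) Extend each $\varphi_t$ to a $\frac1{10}$-Lipschitz function on $\R^m$ by Lemma~\ref{lem:ext}(b). Let $x_1=p_1\in\R^m$, and $x_t=(p_t,o_t)\in\R^m\times\R$ for $t\ge2$. Set $V_{p_N}=p_N-\zeta e_{i_N}$ and, for $t<N$,
\[
V_{p_t}=p_t-\gamma o_{t+1}e_{i_t},\qquad V_{o_{t+1}}=o_{t+1}+\gamma p_{t,i_t}-\varphi_{t+1}(p_{t+1}).
\]
This is the identity, plus a skew operator of norm at most $\gamma$, plus a $\frac1{10}$-Lipschitz map. The stated constants follow. Take $p_t=y_t$ and $o_{t+1}=\varphi_{t+1}(y_{t+1})-\gamma y_{t,i_t}$. Then $V_{o_{t+1}}=0$. By \eqref{mean} and $m=\gamma^2$,
\[
\E[V_{p_t}\mid v]=(1+\gamma^2/m)y_t-2y_t=0\quad(t<N),\qquad\E[V_{p_N}\mid v]=0.
\]

In both cases, \eqref{small} gives $|x_t^*|^2\le2$ and $|V_t(x^*,\xi)|\le2$.
\end{proof}

\noindent\textbf{The cost of reading a share.} For $s\in\{0,1\}^M$, let $P_s$ be the law of the following infinite sequence. Draw independent digits $a_\ell$ with parities $s_\ell$ as above, put $\theta=h\sum_\ell8^{-\ell}a_\ell$, and draw independent $\theta$-coins. The point of the next lemma is that its bound has no factor $M$.

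\begin{lemma}[\textbf{Lazy simulation}]\label{lem:lazy}
There is a randomized procedure which reads entries of $s$ and produces, on demand, a sequence with law $P_s$. For every $s$ and every stopping time $\tau$ of this sequence,
\[
\sum_{\ell=1}^M64^\ell\,\Pr(s_\ell\text{ is read while the first $\tau$ coins are produced})\le Ch^2\,\E\tau .
\]
The constant is absolute, and $\tau$ may also use independent randomness.
\end{lemma}

\begin{proof}
Condition on the independent randomness. Let $n_r=4^r$ for $r\ge0$, and $n_{-1}=0$. Batch $r$ consists of the coins $n_{r-1}+1,\dots,n_r$. It is generated on the event $B_r=\{\tau>n_{r-1}\}$, which is determined by the earlier batches. Note that $\sum_rn_r\Pr(B_r)\le6\,\E\tau$.

\emph{The procedure.} Let $w$ be the coins already generated, and let $w'$ range over the possible next batches. For $0\le\ell\le M$ define
\[
\pi_\ell(w')=\min\{P_{s'}(ww')/P_{s'}(w):s'_{\le\ell}=s_{\le\ell}\},
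\]
and put $\pi_{-1}=0$. These measures increase with $\ell$, and $\pi_M$ is the required conditional law. Draw a uniform number in $(0,1)$, and find the least $\ell$ for which it is at most the total mass $|\pi_\ell|$. This reads only $s_1,\dots,s_\ell$. Then draw $w'$ from $\pi_\ell-\pi_{\ell-1}$, normalized. The batch has law $\pi_M$, and $s_\ell$ is read with probability $1-|\pi_{\ell-1}|$.

For a word $\bar w$, let $e_\ell(\bar w)=\max\{|P_{s'}(\bar w)-P_s(\bar w)|:s'_{<\ell}=s_{<\ell}\}$. With $E=\sum_{w'}e_\ell(ww')$ we have
\[
\pi_{\ell-1}(w')\ge\frac{P_s(ww')-e_\ell(ww')}{P_s(w)+E}.
\]
Summing over $w'$ gives
\begin{equation}\label{read}
P_s(w)(1-|\pi_{\ell-1}|)\le2\sum_{w'}e_\ell(ww').
\end{equation}

\emph{Moment matching.} Let $\delta_\ell=h8^{-\ell}$. The digits $j\ge\ell$ contribute a term in $[0,4\delta_\ell]$ to $\theta$. This term is independent of the earlier digits, and its first two moments do not depend on $s$. A word $\bar w$ of length $n$ has likelihood $\mathcal L(\theta)=e^{\theta\sum_j\bar w_j}/(2\cosh\theta)^n$. Taylor's formula therefore gives
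\[
e_\ell(\bar w)\le C\delta_\ell^3\,\E_\theta\sup_{|\theta'-\theta|\le4\delta_\ell}|\mathcal L'''(\theta')|,
\]
where $\theta$ has its law under $s$.

The function $\ln\mathcal L$ is concave, and its second and third derivatives are at most $n$ in absolute value. Put $Z=|\sum_j\bar w_j-n\tanh\theta|/\sqrt n$. Suppose that $\delta_\ell\sqrt n\le1$ and $|\theta'-\theta|\le4\delta_\ell$. Then $\mathcal L(\theta')\le e^{4Z}\mathcal L(\theta)$ and $|(\ln\mathcal L)'(\theta')|\le\sqrt n(Z+4)$. Hence
\[
|\mathcal L'''(\theta')|\le Cn^{3/2}e^{5Z}\mathcal L(\theta).
\]
Let $Z_r$ be the value of $Z$ for the first $n_r$ coins. Let $u_r=\E[\mathbf 1_{B_r}e^{5Z_r}]$, computed under the joint law of $\theta$ and the coins. Summing \eqref{read} over $w\in B_r$ gives
\[
\Pr(s_\ell\text{ is read in batch }r)\le C\min\{1,(\delta_\ell\sqrt{n_r})^3\}\,u_r .
\]
When $\delta_\ell\sqrt{n_r}>1$, this holds simply because $\Pr(B_r)\le u_r$. Multiply by $64^\ell=h^2\delta_\ell^{-2}$ and sum the two geometric series in $\ell$. Batch $r$ then contributes at most $Ch^2n_ru_r$.

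\emph{Adaptivity.} We have $Z_r\le Z_{r-1}/2+|W_r|/\sqrt{n_r}$, where $W_r$ is the centered sum of batch $r$. By Hoeffding's lemma, given $\theta$ and the past, $e^{5|W_r|/\sqrt{n_r}}$ has mean at most $K=2e^{25/2}$. Thus $u_0\le K\Pr(B_0)$. For $r\ge1$, the inequality $Kx\le x^2/8+2K^2$ and the inclusion $B_r\subset B_{r-1}$ give
\[
u_r\le K\,\E[\mathbf 1_{B_r}e^{5Z_{r-1}/2}]\le u_{r-1}/8+2K^2\Pr(B_r).
\]
So $n_ru_r\le\frac12n_{r-1}u_{r-1}+2K^2n_r\Pr(B_r)$. Iterating yields $\sum_rn_ru_r\le24K^2\,\E\tau$.
\end{proof}

\noindent\textbf{Multiplying over stages.} A \emph{$t$-strategy} is a randomized procedure with two kinds of moves. It may create a child of a node of stage less than $t$, and it then sees only the index of the child. At a node of stage $t$ with state $A$, it may choose $i$ and draw a fresh $\theta_i(A)$-coin. It never sees a state. Let $\Pr_\pm$ denote the two experiments in which the root state is drawn with signs $(\pm1,1,\dots,1)$.

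\begin{lemma}\label{lem:compose}
If an $N$-strategy draws at most $n$ coins, then its output laws under $\Pr_+$ and $\Pr_-$ are at total variation distance at most $n(Ch^2/m)^N$.
\end{lemma}

\begin{proof}
We show that every $(t+1)$-strategy can be replaced by a $t$-strategy. For every root state, the output law is unchanged and the expected number of coins is multiplied by at most $Ch^2/m$.

First draw in advance the indices, signs and shares of all the countably many potential nodes $c$ of stage $t+1$, and the states of the earlier nodes. Given these data, the coin sequences $(c,i)$ are independent, with laws $P_s$ for $s=(s_{\ell i}(c))_\ell$. Produce each sequence by Lemma~\ref{lem:lazy}. The strategy sees the coins but not the reads. So the number of coins it takes from one sequence is a randomized stopping time of that sequence. If $\tau$ is the total number of coins, then
\begin{equation}\label{shares}
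\sum_{c,\ell,i}64^\ell\,\Pr(s_{\ell i}(c)\text{ is read})\le Ch^2\,\E\tau .
\end{equation}

Next, postpone the drawing of shares and signs. Fix $c$ and $\ell$, and consider the moment when the $j$th distinct share of this word is read. If $j<m/10$, answer with a fair bit; this is its conditional law for either sign. At the first $j\ge m/10$, the sign $b_\ell(c)$ still has its original law. Draw it then, and complete the word from its conditional law. The joint law of everything read is unchanged. A sign is drawn only if at least $m/10$ of its shares are read, so \eqref{shares} gives
\begin{equation}\label{signs}
\sum_{c,\ell}64^\ell\,\Pr(b_\ell(c)\text{ is drawn})\le C\frac{h^2}m\,\E\tau .
\end{equation}
If $c$ has index $i$ and its parent has state $A$, then $b_\ell(c)$ is an $8^\ell\theta_i(A)$-coin. By Lemma~\ref{lem:ruin} it can be made from at most $64^\ell$ fresh $\theta_i(A)$-coins in expectation. This defines the $t$-strategy, and \eqref{signs} bounds its cost.

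After $N-1$ such steps we have a $1$-strategy with $\E\tau\le n(Ch^2/m)^{N-1}$. Apply the lazy simulation and the postponement once more, at the root, whose signs are fixed. The run does not depend on $b_1$ until $b_1$ is needed. By \eqref{signs}, that happens with probability at most $n(Ch^2/m)^N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
By scaling, take $\mu=\frac12$, $L=\kappa/2$ and $D^2=50N$. Suppose that $M,m,\gamma$ are such that an operator from Lemma~\ref{lem:op} is $L$-Lipschitz and of the required type, and that
\begin{equation}\label{epsM}
\eps\le\eps_M:=\frac{q^{N-1}h}{1100\sqrt m}=c_N\Bigl(\frac{\sqrt m}\gamma\Bigr)^N\frac{8^{-MN}}{\gamma M}.
\end{equation}
Here $c_N>0$ depends only on $N$. Consider an algorithm that has accuracy $\eps$ and expected cost at most $n$ on the class.

\emph{Step 1: hiding the states.} Fix a root state $A$, and sample a tree with branching $P$ from the process above. On the $j$th edge leaving a node, replace the observation by $(j,i_t)$ if $t<N$, and by $(j,i_N,\zeta)$ if $t=N$. With uniform transitions and the same $V$, this is a finite problem whose scenarios contain no states. Let $\hat x$ be its solution.

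By Lemma~\ref{lem:tree}, the event $\|\hat x-x^*\|_\cT\le\min\{\eps,1/L\}$ has probability tending to one as $P\to\infty$. On this event $|\hat x_1-y_1(A)|\le\eps$, and
\[
\|\hat x\|_\cT^2+4\|V(\hat x)\|_\cT^2\le36N+10\le D^2 .
\]
So the finite problem belongs to the class. By Markov's inequality, with probability at least $7/8$ the algorithm makes at most $16n$ calls and returns a point within $4\eps$ of $\hat x_1$.

Now run the algorithm on the original process. Hide the states, attach independent uniform labels $j\le P$, and allow at most $16n$ calls. This is an $N$-strategy. It can be coupled with the run on the random tree until a label repeats, which has probability at most $(16n)^2/P$. So for large $P$ and every root state $A$, it returns a point within $5\eps$ of $y_1(A)$ with probability at least $3/4$.

\emph{Step 2: testing the first sign.} If two root states have opposite signs $b_1$, then by \eqref{sep} their values of $y_1$ are more than $10\eps_M$ apart. The output laws under $\Pr_+$ and $\Pr_-$ are therefore at total variation distance at least $1/2$. Lemma~\ref{lem:compose} and the identity $q\sqrt m/h=\gamma M/800$ give
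\begin{equation}\label{final}
n\ge c_0(m/h^2)^N\ge c_0\,\eps_M^{-2}(\gamma M)^{2(N-1)}.
\end{equation}

\emph{Step 3: the parameters.} Given $m$ and $\gamma$ with $\eps\le\eps_1$, let $M$ be the largest integer satisfying \eqref{epsM}. Then $\eps>\eps_{M+1}\ge8^{-N}\eps_M/2$, so $\eps_M^{-2}\ge c_0S$.

For (i), let $\chi_0=(\kappa-4)/2$ in the potential class, and $\chi_0=((\kappa-4)/2)^2$ in the monotone class. Then $\max\{1,\chi/36\}\le\chi_0\le\chi$. Take
\[
m=\gamma^2=\lfloor\min\{\chi_0,S/S_0\}\rfloor,
\]
and use part (a) or part (b) of Lemma~\ref{lem:op}, respectively. For large $S_0(N)$, the bound $\gamma^2\le S/S_0$ ensures $\eps\le\eps_1$. The inequality $\eps>\eps_{M+1}$ gives $M\ge c_0\ln(e+S/m)$. Therefore
\[
\gamma^2M^2\ge c_0\min\{\chi,S\}\ln^2(e+S/\chi),
\]
and \eqref{final} proves (i).

For (ii), take $m=1$ and $\gamma^2=(\kappa-4)/2$, and use Lemma~\ref{lem:op}(a). Now $S/\gamma^{2N+2}\ge S^{1/(N+2)}$. So $\eps\le\eps_1$ for large $S_0(N)$, and $M\ge c_0\ln S$. Again \eqref{final} gives the claim.
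\end{proof}

\section{Applications}\label{sec:app}

\subsection{Implementing the whole policy}

For $S\ge\chi$, all $N$ decisions can be made to total accuracy $\eps$ at the same order of cost as the first.

\begin{corollary}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $n\ge\nu_1$ be a power of two. At each realized node $v_t$, run $\Split_t(v_t,X_{<t},n)$ and implement $X_t=\hat Y$. Then $\E|X-x^*(\xi)|^2\le CD^2/n$.
\end{corollary}

\begin{proof}
Let $E_t^2=\E\,d_{v_t}(X_{<t},x^*_{<t})^2$, so that $E_1=0$. By \eqref{tower}, $\E Q_{v_t}(x^*_{<t})\le D^2$. The triangle inequality, \eqref{tower}, \eqref{P1} and \eqref{lip} give
\[
E_{t+1}\le E_t+C\sqrt{(D^2+\chi E_t^2)/n}\le C(E_t+D/\sqrt n).
\]
The claim follows, since $\E|X-x^*|^2\le E_{N+1}^2$.
\end{proof}

\subsection{Nested expectations}

Let $\psi_1,\dots,\psi_{N-1}:\R\to[-1,1]$ be known $1$-Lipschitz functions, and let $\zeta\in[-1,1]$ be a known function of $\xi_N$. Define
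\[
U_N=\E[\zeta\mid\xi_1,\dots,\xi_{N-1}],\qquad U_t=\E[\psi_t(U_{t+1})\mid\xi_1,\dots,\xi_{t-1}].
\]
The following bound has the same order as the upper bound in \cite{SHK}.

\begin{corollary}\label{cor:nested}
For each $N$ and all sufficiently small $\eps$ there are such functions with the following property. Any estimator of $U_1$ that has root mean square error at most $\eps$ for every law of $\xi$ makes, for some law, at least $c_0\,\eps^{-2}\ln^{2(N-1)}(1/\eps)$ simulator calls in expectation.
\end{corollary}

\begin{proof}
Take $m=\gamma=1$ in Section~\ref{sec:lower}. Let $\psi_t$ be a $1$-Lipschitz extension of $\varphi_{t+1}/2$, truncated to $[-1,1]$. By \eqref{mean}, $U_t=y_t$. Let $\hat U_t$ be the nested values on a sampled tree with branching $P$. Then $\E|\hat U_N-y_N|\le P^{-1/2}$ and
\[
\E|\hat U_t-y_t|\le\E|\hat U_{t+1}-y_{t+1}|+P^{-1/2}.
\]
So $\hat U_1\to y_1$ in probability. This replaces Lemma~\ref{lem:tree} in Step 1 of the proof of Theorem~\ref{th:lower}. The rest of that proof gives \eqref{final}, with $\eps_M\le C\eps$ and $M\ge c_0\ln(1/\eps)$.
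\end{proof}

\section{Conclusion}

For a fixed number of stages, $\kappa\ge6$ and $S\ge S_0(N)$, formula \eqref{law} determines the dimension-free sample complexity of \eqref{MSI} up to constants. Each stage after the first costs the smaller of a full Monte Carlo sample and the factor $\chi\ln^2(e+S/\chi)$.

Several questions remain. Our constants grow with $N$, so the results do not address long horizons. Constraints that couple different stages are outside the model. Our hard problems have dimension of order $\min\{\chi,S\}$, except for gradients with $S\ge\kappa^{N+2}$, and we have not determined the dependence on a bounded dimension in the other cases.

\appendix
\section{Technical Facts}

\begin{lemma}\label{lem:code}
For every $m\ge1$ there are nonempty sets $\cK_\pm\subset\{0,1\}^m$ at Hamming distance at least $m/10$. Under the uniform law on either set, any set of fewer than $m/10$ coordinates consists of independent fair bits.
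\end{lemma}

\begin{proof}
This is the Gilbert--Varshamov argument. Let $B$ be the number of words of weight less than $m/10$. The binary entropy of $1/10$ is less than $1/2$, so $B<2^{m/2}$. Let $\mathcal E\subset\mathbb F_2^m$ be a maximal subspace containing no such word other than $0$. By maximality, every word is at distance less than $m/10$ from $\mathcal E$. Hence $|\mathcal E|>2^{m/2}$.

Put $\cK_+=\mathcal E^\perp$. Since $|\cK_+|B<2^m$, some word $w$ is at distance at least $m/10$ from $\cK_+$. Put $\cK_-=\cK_++w$. A linear relation among coordinates on $\cK_+$ is a word of $\mathcal E$. So fewer than $m/10$ coordinates are linearly independent on $\cK_+$, which gives the last claim.
\end{proof}

\begin{lemma}\label{lem:ruin}
Add independent $\theta$-coins until the sum reaches $k$ or $-k$. The final sign is a $k\theta$-coin, and the expected number of coins is at most $k^2$.
\end{lemma}

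\begin{proof}
Reflecting paths shows that the odds of ending at $k$ are $e^{2k\theta}$. By Wald's identity, the expected duration is $k\tanh(k\theta)/\tanh\theta\le k^2$ for $\theta\ne0$. For $\theta=0$ it is $k^2$.
\end{proof}

\begin{lemma}\label{lem:ext}
(a) \cite{THG} Let $(p_j,f_j,G_j)$ be finitely many triples of points, values and vectors in a Euclidean space. Suppose that
\[
f_i-f_j-\ip{G_j,p_i-p_j}\ge\tfrac12|G_i-G_j|^2\qquad\text{for all }i,j.
\]
Then there is a convex function $F$ with $1$-Lipschitz gradient such that $F(p_j)=f_j$ and $\nabla F(p_j)=G_j$ for all $j$.

(b) \cite{Mc} A real Lipschitz function on a subset of a metric space extends to the whole space with the same Lipschitz constant.
\end{lemma}

\end{document}
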